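# The Price of Arbitrage Repair: Sharp Uniform Bounds for the Projection onto Arbitrage-Free Call-Price Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arbitrage-free neural operator (AFNO) of Kratsios, Limmer, Buehler, Horvath and Saqur is analysed in uniform norms, yet both of its explicit decoders remove arbitrage by a least-squares projection onto a polytope. We determine what this projection does to the largest pricing error. On equally spaced strikes it *at most doubles* that error, whatever the numbers $M$ of maturities and $N$ of strikes, and the factor $2$ is optimal. The same holds on arbitrary strikes with trapezoidal weights. The projection also removes independent noise at the minimax uniform rate, without tuning. This holds up to logarithms for surfaces that are merely Hölder in maturity, and with no loss where the surface is smooth and strictly arbitrage-free.

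The projection is nevertheless almost as unstable as a projection onto a convex set can be. Its Lipschitz constant in the uniform norm is at most $3$ for one maturity, but has order $\sqrt{MN}$, up to logarithms, as soon as there are two.

## 1 Arbitrage Repair in the Uniform Norm

Quoted or predicted call prices often violate convexity in strike or monotonicity in maturity. A common remedy is to replace them by the closest prices that do not. Constrained least squares is used in this way in [1, 7], an $\ell^1$ version in [3], and both are compared, one maturity at a time, in [17]. The least-squares projection also sits inside the piecewise-linear and SANOS decoders of the AFNO framework [8, Definitions 3.7 and 3.10].

The approximation results of [8] apply this projection only to arrays that are already arbitrage-free, where it does nothing. A trained network supplies other arrays. Moreover, [8, Theorem 5.1] shows that a nearest arbitrage-free *surface* may fail to exist, and interprets this as an obstruction to post-processing. This suggests a quantitative question.

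> *If every price is within $\varepsilon$ of an arbitrage-free surface, how wrong can a price be after the projection?*

General theory gives only $\varepsilon\sqrt{MN}$, since a map that reduces the sum of squared errors may concentrate it on one quote.

Each constraint is well understood on its own. Isotonic regression is non-expansive in the uniform norm [16]. Least-squares fitting by convex splines in one variable is uniformly Lipschitz [15, 9], and uniform rates for concave regression are given in [5]. We are not aware of a grid-independent bound when both constraints are imposed together.

### 1.1 Contributions

#### 1.1.1 Primary Contribution

On the *positive* side, the answer is $2\varepsilon$, and this is sharp (Theorem 3.1). Consequently, any operator that predicts prices on a grid can be certified afterwards at the cost of a factor $2$ and a discretization error (Corollary 3.5). When errors average out, the projection reduces them. Theorem 3.2 proves this for every arbitrage-free array, and Theorem 3.4 shows that the resulting rates are optimal or optimal up to logarithms.

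**Why this is challenging.** The route of [9, 15, 16] is to prove a uniform Lipschitz bound first. For surfaces that bound is false. We instead test optimality against two perturbations that respect both constraints: raising prices to a convex barrier, and pulling them down at a single strike.

#### 1.1.2 Secondary Contributions

On the *negative* side, the Lipschitz constant of the projection has order $\sqrt{MN}$ once $M\ge\log_2(MN)$. It is within a power of $\log N$ of this for every $M\ge2$ (Theorem 4.1). On irregular strikes, the unweighted projection can multiply the error by almost $\sqrt N$ (Proposition 4.2).

**Why this is important.** The Lipschitz constant is the largest norm of the Jacobian, which is what one uses when bumping quotes or differentiating through the decoder. Repaired prices are therefore reliable even where their sensitivities are not. Proposition 4.2 also identifies a simple correction: on irregular strikes, the projection should carry trapezoidal weights.

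### 1.2 Organization of the Paper

Section 2 fixes the setting. Sections 3 and 4 state the positive and negative results, and Section 5 concludes. Notation and proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 The No-Arbitrage Polytope

Fix maturities $0=T_0<\dots<T_M$ and strikes $0=K_0<\dots<K_{N+1}$ with $K_{N+1}>1$. The strikes $K_1,\dots,K_N$ are *quoted* and the other two are *virtual*. Write $Q=MN$ for the number of quotes.

An array of prices $y\in\mathbb R^{M\times N}$ is extended by $y_{m,0}=1$, $y_{m,N+1}=0$ and $y_{0,n}=(1-K_n)^+$. We identify the *slice* $y_m$ with its piecewise-linear interpolant. The polytope of [8, Proposition 3.6] is then
$$
\mathfrak C=\{y:\ \text{every }y_m\text{ is convex and }y_0\le y_1\le\dots\le y_M\}.
$$
Its slices have values in $[0,1]$ and slopes in $[-1,0]$.

Let $\mathcal C_{AF}$ be the space of continuous arbitrage-free call surfaces on $[0,\infty)^2$. Each $y\in\mathfrak C$ defines a surface $\Psi_y\in\mathcal C_{AF}$ by linear interpolation. This surface starts from $(1-K)^+$, vanishes beyond $K_{N+1}$, and is constant in maturity beyond $T_M$.

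### 2.2 Projections and Tents

Given weights $w_{m,n}>0$, let $P_wz$ minimize $\sum w_{m,n}(y_{m,n}-z_{m,n})^2$ over $y\in\mathfrak C$. For unit weights we write $P$. This is the projection used in [8].

For $0\le a<j<b\le N+1$, the *tent* with feet $a,b$ and peak $j$ equals $1$ at $K_j$, vanishes outside $(K_a,K_b)$, and is affine on $[K_a,K_j]$ and on $[K_j,K_b]$. Set
$$
\kappa(w)=\max_m\ \max_{\text{tents }t}\ \frac{\sum_nw_{m,n}t_n}{\sum_nw_{m,n}t_n^2}\ \ge1 .
$$

**Definition 2.1 (Regular Grid).** The strike grid is *regular* if the quoted strikes are equally spaced and the gaps $K_1-K_0$ and $K_{N+1}-K_N$ are at least that spacing.

**Lemma 2.2 (Tent Constant).** One has $\kappa(w)\le3/2$ in each of the following cases:

- **(i)** unit weights on a regular grid;
- **(ii)** *trapezoidal weights* $w_{m,n}=\mu_m(K_{n+1}-K_{n-1})/2$, with any $\mu_m>0$, on any grid.

*Proof.* See Appendix B.1. ∎

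## 3 Positive Results: Repair Preserves Accuracy

### 3.1 Worst-Case Errors

**Theorem 3.1 (Repair at Most Doubles the Error).** Let $c\in\mathfrak C$ and $\|z-c\|_\infty\le\varepsilon$.

**(i) Error Bound.** At every quote,
$$
-\varepsilon\le P_wz-c\le(2\kappa(w)-1)\,\varepsilon .
$$
In particular, $\|P_wz-c\|_\infty\le2\varepsilon$ in both cases of Lemma 2.2.

**(ii) Sharpness.** Fix the strikes, weights $w_{m,n}=w_n$, and a tent $t$ with quoted feet. Any constant that can replace $2\kappa(w)-1$ in (i) for all $M,c,z,\varepsilon$ is at least
$$
2\,\frac{\sum w_nt_n}{\sum w_nt_n^2}-1 .
$$
In particular, no constant below $2$ works for $P$ on all regular grids.

**(iii) Other Losses.** Let the grid be regular, and let $\varphi\ge0$ be even, convex, and zero exactly at $0$. Every minimizer $y\in\mathfrak C$ of $\sum\varphi(y_{m,n}-z_{m,n})$ satisfies $-\varepsilon\le y-c\le3\varepsilon$.

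*Proof.* See Appendix B.2. ∎

Part (iii) covers $\ell^1$ repair and Huber losses. No assumption is made on the maturities.

### 3.2 Random Errors

We measure cancellation in an error array $e$ by a two-dimensional form of the sliding-window norm of [16]:
$$
\|e\|_*=\max_{\mathcal R}\ |\mathcal R|^{-1/2}\Big|\sum_{(m,n)\in\mathcal R}e_{m,n}\Big|,
$$
where $\mathcal R$ runs over rectangles of consecutive indices. Let $\omega_c(\tau)$ be the largest increase of any column $(c_{m,n})_{m=0}^M$ over at most $\tau$ steps.

**Theorem 3.2 (Uniform Denoising of Every Arbitrage-Free Array).** Let the grid be regular with spacing at most $\delta$, where $\delta\ge1/N$, and put $J=\lceil\log_2Q\rceil+1$. For every $c\in\mathfrak C$, every array $e$, and every integer $1\le\tau<M/J$,
$$
\max_{m\le M-J\tau}\ \max_n\ |P(c+e)-c|_{m,n}\ \lesssim\ \omega_c(\tau)+J^2\Big(\frac{\delta\,\|e\|_*^2}{\tau}\Big)^{1/3}+\frac1Q ,
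$$
with an absolute implied constant.

*Proof Sketch.* The details are in Appendix B.3.

*Step 1.* If a price is too low, raise the fit to a supporting line of $c$, shifted slightly down.

*Step 2.* If a price is too high, pull the fit down at that strike, in all earlier maturities simultaneously.

Each perturbation has large mass and simple shape. A Haar expansion shows that its correlation with the noise is too small for the original fit to be optimal. ∎

The array $c$ may have kinks, affine pieces, and stretches that are constant in maturity. We now specialize to independent noise.

**Setting 3.3.** Fix $S,\sigma>0$ and $R,\Lambda>1$. Let $M=N$, $T_m=mS/N$, $K_n=nR/N$ for $n\le N$, and $K_{N+1}=RQ$. We observe
$$
z_{m,n}=C(T_m,K_n)+\xi_{m,n},\qquad C\in\mathcal C_{AF},
$$
where the $\xi_{m,n}$ are independent and $\mathbb Ee^{u\xi_{m,n}}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$. For a set $W$, let $\operatorname{err}(W)$ be the maximum of $|(Pz)_{m,n}-C(T_m,K_n)|$ over the quotes in $W$.

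**Theorem 3.4 (Minimax Uniform Rates).** In Setting 3.3, for large $N$, the bounds in (i) and (ii) hold with probability at least $1-2/Q$, uniformly over the stated classes.

**(i) Hölder Surfaces.** Suppose $C(T',K)-C(T,K)\le\Lambda\sqrt{T'-T}$ for all $K$ and all $T\le T'\le S$. Let $W=[0,S']\times[0,R]$ with $0<S'<S$. Then
$$
\operatorname{err}(W)\lesssim Q^{-1/5}(\log Q)^{7/5}.
$$

**(ii) Strictly Arbitrage-Free Surfaces.** Let $U$ be an open rectangle with closure in $(0,S)\times(0,R)$, and let $W\subset U$ be a non-degenerate closed rectangle. Suppose $\partial_TC$ and $\partial_K^2C$ are continuous on $U$ with values in $[1/\Lambda,\Lambda]$. Then
$$
\operatorname{err}(W)\lesssim(\log Q/Q)^{2/7}.
$$

**(iii) Optimality.** Let the noise be $\mathcal N(0,\sigma^2)$ and let $\Lambda$ be large enough. With probability bounded away from zero, every estimator has maximal error $\gtrsim Q^{-1/5}$ on $W$ for some surface in class (i). The same holds with $(\log Q/Q)^{2/7}$ for class (ii).

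The constants depend only on $S,R,\sigma,\Lambda$ and the rectangles.

*Proof.* See Appendix B.4. ∎

The square-root modulus in (i) is the one that [8] associates with its diffusion models. Part (ii) applies, for example, to Black–Scholes surfaces. Its proof uses a local perturbation, an approach to uniform rates developed in [11, 12], with exponential weights of the kind used in Agmon's decay estimates.

### 3.3 Illustration: Certifying an Arbitrary Operator

**Corollary 3.5 (Certification by Post-Processing).** Assume either case of Lemma 2.2. Let $\mathcal F$ map an input set into $\mathcal C_{AF}$, and let $\mathcal G(x)\in\mathbb R^{M\times N}$ be within $\varepsilon$ of $\mathcal F(x)$ at every quote. Suppose that:

- consecutive strikes, including the virtual ones, differ by at most $h$;
- $\mathcal F(x)(T_M,K_{N+1})\le\theta$;
- $\mathcal F(x)$ increases by at most $\omega$ between consecutive maturities.

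Then $\Psi_{P_w\mathcal G(x)}$ is arbitrage-free, and
$$
\sup_{T\le T_M,\ K\ge0}\big|\Psi_{P_w\mathcal G(x)}-\mathcal F(x)\big|(T,K)\le2\varepsilon+2\theta+h+\omega .
$$

*Proof.* See Appendix B.2. ∎

Here $\mathcal G$ may be a Fourier neural operator or any other unconstrained model. Thus, on bounded ranges of maturities, the non-existence result [8, Theorem 5.1] does not prevent accurate post-processing.

## 4 Negative Results: Repair Is Not Stable

Theorem 3.1 compares $Pz$ with $Pz'$ when $z'$ is arbitrage-free. For general pairs, let
$$
\operatorname{Lip}_\infty(P)=\sup_{z\ne z'}\frac{\|Pz-Pz'\|_\infty}{\|z-z'\|_\infty}.
$$

**Theorem 4.1 (Two Maturities Destroy Stability).** Let the grid be regular and $N\ge4$. The following hold with absolute constants.

- **(i) One Maturity.** If $M=1$, then $\operatorname{Lip}_\infty(P)\le3$.
- **(ii) Many Maturities.** If $M\ge\log_2(MN)$, then $\sqrt{MN}\lesssim\operatorname{Lip}_\infty(P)\le\sqrt{MN}$.
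- **(iii) Two or More Maturities.** If $M\ge2$, then $\sqrt{MN}\,(\log N)^{-4}\lesssim\operatorname{Lip}_\infty(P)\le\sqrt{MN}$.

*Proof.* See Appendix B.5. ∎

Part (i) is included for comparison. Its proof is Ciesielski's argument for linear splines [2]; see also [4, 15]. The closest precedent we know for (ii) and (iii) is Oswald's example of triangulations on which the linear-spline projection has arbitrarily large uniform norm [10]. Here the grid is equally spaced, and the badly behaved spline spaces are created by the active constraints.

**Proposition 4.2 (Irregular Strikes Need Weights).** Fix $N\ge4$. The supremum of $\|Pz-c\|_\infty/\|z-c\|_\infty$ over all strike grids, all $M$, all $c\in\mathfrak C$ and all $z\ne c$ lies between $\sqrt{N-2}$ and $\sqrt N$.

*Proof.* See Appendix B.5. ∎

**Remark 4.3 (A Stable Repair).** The instability comes from least squares rather than from the polytope. Following the envelope constructions of [14], let $Ez$ be the largest element of $\mathfrak C$ below $z\vee y_0$. It exists because $\mathfrak C$ is compact and closed under maxima. If $\|z-z'\|_\infty\le\varepsilon$, then $(Ez-\varepsilon)\vee y_0$ belongs to $\mathfrak C$ and lies below $z'\vee y_0$. Hence $E$ is $1$-Lipschitz. However, $E$ follows the lowest quotes and does not average noise.

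## 5 Conclusion

Least-squares repair at most doubles arbitrary errors and, in the settings above, removes independent ones at essentially the best possible rate. Its sensitivity to the inputs is nonetheless nearly maximal. The logarithmic gaps in Theorems 3.4(i) and 4.1(iii) remain open, and our denoising bounds exclude a thin layer of final maturities.

## Appendix A: Notation

We write $\vee$ for the pointwise maximum. The symbols $\lesssim$ and $\gtrsim$ hide constants that are absolute, except in Appendix B.4. Norms and inner products are unnormalized sums over quotes. Differences of price arrays are extended by zero.

In the proofs, $y$ is the repaired array, $e=z-c$ and $d=y-c$. Optimality of the projection gives
$$
\langle d-e,\ y'-y\rangle_w\ge0\qquad\text{for all }y'\in\mathfrak C. \tag{1}
$$

The linear operator $B_{a,b}$ replaces a slice by its chord on $[K_a,K_b]$. It sends a convex slice to a convex slice above it.

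Any set of quoted strikes is the set of kinks of a convex slice lying strictly above $y_0$ at all quoted strikes. To see this, subtract from $1-K/K_{N+1}$ a small concave piecewise-linear function that has these kinks and vanishes at both ends.

## Appendix B: Proofs

### B.1 Auxiliary Results

*Proof of Lemma 2.2.* On a regular grid, the non-zero values of a tent on one side of its peak are $t_i=1-iu$ for $1\le i\le k$, where $(k+1)u\le1$. We have
$$
\frac16+\sum_{i=1}^kt_i\Big(t_i-\frac23\Big)=\frac{2k+1}6-\frac{2k(k+1)}3u+\frac{k(k+1)(2k+1)}6u^2>0. \tag{2}
$$
Indeed, for $k\ge1$ the discriminant in $u$ is $-k(k+1)/9$. The term $1/6$ is half the contribution of the peak. Adding the two sides gives $\sum t_n^2\ge\frac23\sum t_n$, which is (i).

The trapezoidal rule integrates $t$ exactly. It overestimates the integral of $t^2$, which is convex on each cell. Since $\int t^2=\frac23\int t$, (ii) follows. ∎

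### B.2 Proofs for Worst-Case Errors

*Proof of Theorem 3.1.* **(i)** The array $y\vee(c-\varepsilon)$ belongs to $\mathfrak C$. Wherever it differs from $y$ we have $y<c-\varepsilon\le z$, so there it is strictly closer to $z$. By optimality it equals $y$. Thus $d\ge-\varepsilon$.

Let $D=\max d$, and assume $D>\varepsilon$. Choose a maximizer $(m,j)$ with $m$ minimal. Then $y_{m-1,j}<y_{m,j}$, since equality would give $d_{m-1,j}\ge D$.

Let $a<j<b$ be the nearest indices that are virtual or are kinks of $y_m$, and let $t$ be the corresponding tent. The slice $y_m$ is affine on each half of the tent. Hence $y_m-y_{m-1}$ and $d_m$ are concave on each half, and on $[K_a,K_b]$,
$$
y_m-y_{m-1}\ge(y_{m,j}-y_{m-1,j})\,t,\qquad d_m\ge(D+\varepsilon)\,t-\varepsilon. \tag{3}
$$
For small $\eta>0$, the slice $y_m-\eta t$ is convex, and by (3) it dominates $y_{m-1}$. It is therefore an admissible replacement for $y_m$. Now (1) and (3) give
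$$
(D+\varepsilon)\sum_nw_{m,n}t_n^2\le2\varepsilon\sum_nw_{m,n}t_n ,
$$
which is the upper bound.

**(ii)** Let $t$ have feet $a,b$ and peak $j$. Choose $c_1$ strictly above $y_0$ with kinks exactly at $a,j,b$, and set $c_m=B_{a,b}c_1$ for $2\le m\le M$. For small $\varepsilon$, lowering every quoted entry of $c$ by $\varepsilon$ gives an array $c^-\in\mathfrak C$. Obtain $z$ from $c^-$ by adding $2\varepsilon$ to the quotes of the first slice. Then $\|z-c\|_\infty=\varepsilon$.

Put $x=y-c^-$. By (i), $x\ge0$. Since $P_w$ is non-expansive in its own norm, $\|x\|_w=O(\varepsilon)$ uniformly in $M$. The columns $a$ and $b$ of $c^-$ are constant for $m\ge1$, so those of $x$ are non-decreasing. Therefore
$$
\beta:=x_{1,a}\vee x_{1,b}=O(\varepsilon M^{-1/2}).
$$

For small $\varepsilon$, the slice $y_1$ has a kink at $j$ and lies strictly below $y_2$ between $a$ and $b$. We may thus add a small multiple of $t$ to $y_1$, and (1) gives $\sum w_n(x_{1,n}-2\varepsilon)t_n\ge0$. Moreover, $x_1$ is convex on each half of the tent, so $x_1\le x_{1,j}t+\beta$ there. It follows that
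$$
d_{1,j}=x_{1,j}-\varepsilon\ \ge\ (2\varepsilon-\beta)\frac{\sum w_nt_n}{\sum w_nt_n^2}-\varepsilon .
$$
Let $M\to\infty$. For a symmetric tent of half-width $k$ on a regular grid, the ratio of sums is $3k^2/(2k^2+1)$, which tends to $3/2$.

**(iii)** The lower bound and (3) follow as in (i). Suppose $D>3\varepsilon$. Lowering $y_m$ along $t$ decreases the objective at the rate $\sum_nt_n\varphi'_-(d_{m,n}-e_{m,n})$, where $\varphi'_-$ is the left derivative. By (3), this rate is at least $\sum_nt_n\varphi'_-(r(t_n))$, where $r(s)=(D+\varepsilon)s-2\varepsilon$.

On each side of the peak, pair $t_i$ with $t_{k+1-i}$. A pair $s\ge s'$ satisfies $s+s'\ge1$, so $r(s)+r(s')>0$. Hence $\varphi'_-(r(s))>0$ and $\varphi'_-(r(s'))\ge-\varphi'_-(r(s))$. Each pair therefore contributes non-negatively, and the peak contributes positively. This contradicts optimality. ∎

*Proof of Corollary 3.5.* Write $C=\mathcal F(x)$ and $c_{m,n}=y_{0,n}\vee(C(T_m,K_n)-\theta)$. Then $c\in\mathfrak C$ and $0\le C-c\le\theta$ on the grid. Theorem 3.1, applied with $\varepsilon+\theta$, bounds the error at the nodes by $2\varepsilon+2\theta$. Interpolation adds at most $h$ in strike and $\omega$ in maturity. Beyond $K_{N+1}$ the error is at most $\theta$. ∎

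### B.3 Proof of Uniform Denoising

Write $\nu=\|e\|_*$.

**Lemma B.1 (Noise Against Unimodal Arrays).** Let $\psi\ge0$ be an array, extended by zero to $\mathbb Z^2$. Suppose that every slice is non-decreasing up to a common index $n_0$ and non-increasing afterwards. Suppose also that every column has total variation at most $V$. Then
$$
|\langle e,\psi\rangle|\lesssim\nu J^2\sqrt{V\|\psi\|_1}.
$$

*Proof.* Enclose the grid in the smallest box whose sides are powers of two. Expand in its orthonormal tensor Haar basis $H_I\otimes H_{I'}$, including the constant function in each factor. Every coefficient of $e$ has absolute value at most $2\nu$.

There are $\lesssim J^2$ pairs of levels. Fix one, with $|I|=p$ and $|I'|=q$, and let $\Sigma$ be the sum of the absolute values of the corresponding coefficients of $\psi$. It suffices to show that $\Sigma\lesssim\sqrt{V\|\psi\|_1}$. The trivial bound $\Sigma\le\|\psi\|_1/\sqrt{pq}$ settles the case $pqV\ge\|\psi\|_1$.

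Otherwise, we use that $|\langle f,H_I\rangle|$ is at most $|I|^{1/2}$ times the variation of $f$ on $I$. For the constant function, the variation is taken on $\mathbb Z$. Thus each fixed $I'$ contributes at most $V\sqrt{pq}$ to $\Sigma$.

For an integer $k\ge1$, at most $3k$ intervals $I'$ contain a point at distance less than $kq$ from $n_0$. By unimodality, the variations of $\psi_m$ on the remaining intervals sum to at most
$$
\psi_{m,n_0-kq}+\psi_{m,n_0+kq}\le\frac{\|\psi_m\|_1}{kq}.
$$
Hence
$$
\Sigma\le3kV\sqrt{pq}+\frac{\|\psi\|_1}{k\sqrt{pq}} .
$$
Choose $k=\lceil(\|\psi\|_1/(pqV))^{1/2}\rceil$. ∎

*Proof of Theorem 3.2.* Put $\omega=\omega_c(\tau)$. A difference $\psi$ of two elements of $\mathfrak C$ changes by at most $\delta$ between neighbouring quoted strikes. Since $\delta\ge1/N$, if $\psi\ge0$ then
$$
\psi_{m,n}\ge\eta\quad\Longrightarrow\quad\|\psi_m\|_1\ge\frac{\eta^2}{4\delta}. \tag{4}
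$$

**Step 1: Prices that are too low.** Let $D=\max(-d)$, attained at $(m_0,n_0)$, and assume $D>4\omega$. Since $y\ge y_0=c_0$, this forces $m_0>\tau$. Put $m_1=m_0-\tau+1$.

Let $\ell$ be a supporting line of $c_{m_1}$ at $K_{n_0}$, lowered by $D/2$. Replacing $y_m$ by $y_m\vee\ell$ for all $m\ge m_1$ gives $y'\in\mathfrak C$. Let $\psi=y'-y$. On its support, $d\le-D/2$ and $\psi\le D/2$. For $m_1\le m\le m_0$ we have $\psi_{m,n_0}\ge D/2-\omega\ge D/4$. By (4), $\|\psi\|_1\gtrsim\tau D^2/\delta$.

The slices of a level set $\{\psi>s\}$ are intervals that shrink as $m\ge m_1$ increases. Its indicator therefore satisfies the hypotheses of Lemma B.1 with $V=2$. We use (1), integrate over $0<s<D/2$, and apply Cauchy–Schwarz:
$$
\tfrac D2\|\psi\|_1\le|\langle e,\psi\rangle|\lesssim\nu J^2\sqrt{D\|\psi\|_1}.
$$
Thus $D^3\lesssim\nu^2J^4\delta/\tau$. So $D_-:=\max(-d)^+$ satisfies the asserted bound.

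**Step 2: Prices that are too high.** Let $G(m)$ be the maximum of $d$ over the first $m$ slices. We may assume
$$
G(M-J\tau)>\max\{1/Q,\ 8\omega,\ D_-\}.
$$
Since $G\le1$ and $2^J>Q$, some $m_*\in\{M-J\tau,\dots,M-\tau\}$ satisfies $G(m_*+\tau)\le2G(m_*)$. Now write $D=G(m_*)=d_{m_0,n_0}$ with $m_0\le m_*$, and put $m_1=m_0+\tau$. On the first $m_1$ slices, $-D\le d\le2D$. It suffices to bound $D$.

*Choice of level.* For $s\ge0$, the set
$$
\mathcal I(s)=\{1\le m\le m_1:\ y_{m,n_0}\ge y_{m_0,n_0}-s\}
$$
is an interval with between $\tau$ and $M$ elements. Put $\eta=D/(8J)$. Since $2^J>M$, some $s\in\{\eta,2\eta,\dots,J\eta\}$ satisfies $|\mathcal I(s)|\le2|\mathcal I(s-\eta)|$. Set $\mathcal I=\mathcal I(s)$ and $p=y_{m_0,n_0}-s$. Then
$$
p-c_{m,n_0}\ge D-s-\omega\ge\tfrac34D\qquad(0\le m\le m_1). \tag{5}
$$

*The perturbation.* For $m\le m_1$, let $y'_m$ be the largest convex function with $y'_m\le y_m$ and $y'_{m,n_0}\le p$. Leave the later slices unchanged. This operation preserves order, and by (5) it fixes $y_0$. Hence $y'\in\mathfrak C$.

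Let $\psi=y-y'$. It vanishes on slices outside $\mathcal I$. If $\psi_m\ne0$, there is a tent $t$ with peak $n_0$ such that $y'_m$ equals $p$ at the peak, is affine on each half, and agrees with $y_m$ at and beyond the feet. So $\psi_m$ is convex on each half and vanishes at the feet. In particular, it is unimodal with mode $n_0$.

*Gain.* By concavity of $y'_m-c_m$ on each half and by (5),
$$
d_m\ge y'_m-c_m\ge D\big(\tfrac74t-1\big)
$$
between the feet. On each half, $\psi_m/t$ is a non-decreasing function of $t$. Hence $\psi_m(t-\frac23)\ge\lambda\,t(t-\frac23)$ there, for some constant $\lambda\ge0$. Sum over each half, giving the peak weight $1/2$. By (2), $\langle\psi_m,t\rangle\ge\frac23\|\psi_m\|_1$. Together with (1), this yields
$$
\tfrac D6\|\psi\|_1\le\langle d,\psi\rangle\le\langle e,\psi\rangle. \tag{6}
$$

*Mass and variation.* At least half of the slices in $\mathcal I$ have $\psi_{m,n_0}\ge\eta$. By (4),
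$$
\|\psi\|_1\gtrsim\frac{|\mathcal I|D^2}{J^2\delta}.
$$
Also $\psi\le2D$. Across $\mathcal I$, a column of $y$ increases by at most $3D+\omega\lceil|\mathcal I|/\tau\rceil$. Since $y'$ is non-decreasing in $m$, each upward increment of $\psi$ is at most the corresponding increment of $y$. Thus the columns of $\psi$ have variation at most some $V\lesssim D|\mathcal I|/\tau$.

Lemma B.1 and (6) now give
$$
D^2\lesssim\frac{\nu^2J^4V}{\|\psi\|_1}\lesssim\frac{\nu^2J^6\delta}{\tau D},
$$
as required. ∎

### B.4 Proof of the Minimax Rates

Constants may now depend on the quantities listed in Theorem 3.4. Let $\partial$ denote the first difference in $m$. Let $\nabla$ and $\Delta$ denote the first and second differences in $n$.

**Lemma B.2 (Noise Against Arrays of Bounded Variation).** For every finitely supported $g$ on $\mathbb Z^2$ and all $\tau,h\ge1$,
$$
|\langle e,g\rangle|\lesssim\frac{\nu}{\sqrt{\tau h}}\big(\|g\|_1+\tau\|\partial g\|_1+h^2\|\Delta g\|_1\big).
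$$

*Proof.* We may assume that $\tau$ and $h$ are powers of two. Denote the bracket by $Z$. Partition $\mathbb Z^2$ into nested dyadic blocks with sides $\tau_k=1\vee4^{-k}\tau$ and $h_k=1\vee2^{-k}h$. Let $\Pi_k$ be the orthogonal projection onto arrays that, on each block, are constant in $m$ and affine in $n$.

The maximum of the absolute value of an affine sequence is comparable to its average. Hence $\Pi_k$ is uniformly bounded on $\ell^1$. Summation by parts on each block also gives
$$
|\langle e,f\rangle|\lesssim\nu(\tau_kh_k)^{-1/2}\|f\|_1
$$
for $f$ in the range of $\Pi_k$.

The discrete Taylor formula in each variable gives $\|g-\Pi_kg\|_1\lesssim4^{-k}Z$, and $\Pi_kg=g$ for large $k$. Apply the displayed bound to $\Pi_0g$ and to each $\Pi_kg-\Pi_{k-1}g$. The resulting series $\sum_k8^{k/2}4^{-k}$ converges. ∎

*Proof of Theorem 3.4.* Put
$$
c_{m,n}=y_{0,n}\vee\big(C(T_m,K_n)-K_n/K_{N+1}\big).
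$$
Then $c\in\mathfrak C$, and $c$ differs from $C$ by at most $1/Q$ at every quote. There are at most $Q^2$ rectangles. By a union bound, with probability at least $1-2/Q$,
$$
\nu\le\sigma\sqrt{6\log Q}+Q^{-1/2}.
$$
We work on this event in (i) and (ii).

**(i)** Apply Theorem 3.2 with $\delta=R/N$ and $\tau=\lceil u^2N\rceil$, where $u=Q^{-1/5}(\log Q)^{7/5}$. Each term is $\lesssim u$, and $J\tau/N\to0$.

**(ii)** After shrinking $U$ slightly, $C-(1-K)^+$ is bounded below on $U$ by a positive constant. For large $N$ there is therefore a constant $L\ge1$ such that, on $U$,
$$
\frac1{LN}\le\partial c\le\frac LN,\qquad\frac1{LN^2}\le\Delta c\le\frac L{N^2}. \tag{7}
$$
Let $r=(\log Q/Q)^{2/7}$.

**Claim.** *There are constants $A,A'$ with the following property. Let $Ar\le D\le1$. Suppose that the ball of radius $A'\sqrt D\log Q$ about $(T_{m_0},K_{n_0})$ lies in $U$, and that $|d|\le D$ on this ball. Then $|d_{m_0,n_0}|\le D/2$.*

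Put $\tau=DN$ and $h=\sqrt DN$, both of which are large. By (7), on the ball,
$$
\partial d\ge-LD/\tau,\qquad\Delta d\ge-LD/h^2,\qquad|\nabla d|\lesssim D/h. \tag{8}
$$
The last bound holds at least $h+1$ columns from the edge of the ball. It follows from the second bound and $|d|\le D$ by summing over $\lfloor h\rfloor$ strikes on either side.

For a constant $\Gamma\ge1$, define
$$
\phi=\operatorname{sech}\frac{m-m_0}{\Gamma\tau}\,\operatorname{sech}\frac{n-n_0}{\Gamma h},\qquad\chi_0=\big((\phi-Q^{-1})^+\big)^2,\qquad\chi=\chi_0+Q^{-2}.
$$
Then $\chi_0\le\phi^2\le2\chi\le2$. Since $|\operatorname{sech}'|$ and $|\operatorname{sech}''|$ are at most $\operatorname{sech}$, we have, with absolute constants,
$$
|\partial\chi|\lesssim\frac{\phi^2}{\Gamma\tau},\qquad|\nabla\chi|\lesssim\frac{\phi^2}{\Gamma h},\qquad|\Delta\chi|\lesssim\frac{\phi^2}{\Gamma^2h^2}. \tag{9}
$$
Once $\Gamma$ is fixed, choose $A'$ so large that (8) holds on the support of $\chi_0$ and its neighbours.

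Let $y'=y-\chi d$. Wherever $\chi$ is locally constant, each constraint on $y'$ is a convex combination of constraints on $y$ and $c$. Elsewhere, the discrete product rule, (8) and (9) give
$$
\partial y'=(1-\chi)\partial y+\chi\,\partial c+O\Big(\frac{\chi}{\Gamma N}\Big),\qquad
\Delta y'=(1-\chi)\Delta y+\chi\,\Delta c+O\Big(\frac{\chi}{\Gamma N^2}\Big).
$$
By (7), both are non-negative if $\Gamma$ is large enough. Fix such a $\Gamma$. Then $y'\in\mathfrak C$. With $g=\chi_0d$, inequality (1) and the bounds $|e|\le\nu$, $|d|\le1$ yield
$$
\sum\chi d^2\le\langle e,g\rangle+\nu/Q. \tag{10}
$$

By (8) and (9), each of $|g|$, $\tau(\partial g)^-$ and $h^2(\Delta g)^-$ is $\lesssim D\phi^2$. Both $\partial g$ and $\Delta g$ sum to zero, so their $\ell^1$ norms are twice the sums of their negative parts. Since $\sum\phi^2\lesssim\tau h$, Lemma B.2 gives $\langle e,g\rangle\lesssim\nu D\sqrt{\tau h}$.

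Suppose $|d_{m_0,n_0}|>D/2$. By (8), $|d|\ge D/4$ at $\gtrsim\tau h$ nodes where $\chi\gtrsim1$. These lie at later maturities if $d_{m_0,n_0}>0$, and at earlier ones otherwise. Then (10) gives $D\sqrt{\tau h}\lesssim\nu$, that is, $D^{7/2}Q\lesssim\log Q$. This is impossible for large $A$, and the claim follows.

To start an iteration, take $y'=c$ in (1). Each slice of $y$ and of $c$ is monotone with values in $[0,1]$, so summation by parts gives
$$
\|d\|_2^2\le\langle e,d\rangle\le2\nu N^{3/2}.
$$
Let $3\rho$ be the distance from $W$ to the complement of $U$. Suppose $|d|=D$ at a node at distance at least $\rho$ from that complement. Since $\partial d\ge-L/N$ and $|\nabla d|\le R/N$, we have $|d|\ge D/2$ at $\gtrsim D^2N^2$ nodes. Hence $D\le D_0:=N^{-1/9}$ for large $N$.

Apply the claim successively with $D=2^{-k}D_0$ until $D<Ar$. The region of validity shrinks in total by $\lesssim\sqrt{D_0}\log Q$, which is eventually less than $\rho$. This proves (ii).

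**(iii)** For class (i), put $u=Q^{-1/5}$. For $s\in\{S'/2,\ S'/2+u^2\}$ consider
$$
C_s(T,K)=(1-K)^++\min\{1,(T-s)^+/u^2\}\,\big(u-|K-1|/2\big)^+ .
$$
Both surfaces belong to the class. They differ by at most $u$, at $\lesssim u^3Q$ quotes, and by at least $u/2$ at some quote in $W$. The Kullback–Leibler divergence between their laws is therefore $\lesssim u^5Q=1$. Two laws at bounded divergence cannot be distinguished with error probability tending to zero [13, Theorem 2.2].

For class (ii), take a Black–Scholes surface satisfying the bounds with $\Lambda/2$. Add one smooth bump of height $\beta r$ and sides $r\times\sqrt r$, centred at a quote and supported in $W$. For a small constant $\beta$, the result stays in the class. There are $\gtrsim r^{-3/2}\ge Q^{1/3}$ bumps with disjoint supports. The pairwise divergences are $\lesssim\beta^2r^{7/2}Q=\beta^2\log Q$. For small $\beta$, Fano's inequality [6, 13] shows that any rule misidentifies the bump with probability bounded away from zero. An estimator with error below $\beta r/2$ would identify it. ∎

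### B.5 Proofs of the Negative Results

*Proof of Theorem 4.1.* The upper bound $\sqrt Q$ follows from non-expansiveness in $\ell^2$.

For a face $F$ of $\mathfrak C$, let $\mathcal N_F$ be its normal cone, and let $\Pi_F$ be the orthogonal projection onto its direction space. The polyhedra $F+\mathcal N_F$ have non-empty interiors and cover $\mathbb R^{M\times N}$. On each of them, $P$ is affine with linear part $\Pi_F$. Hence
$$
\operatorname{Lip}_\infty(P)=\max_F\|\Pi_F\|_{\infty\to\infty}.
$$
As $\Pi_F$ is symmetric, its norm is the largest $\ell^1$ norm of one of its columns.

**(i)** For $M=1$, the polytope is defined by convexity, $y_{1,1}\ge1-K_1$ and $y_{1,N}\ge0$. The direction space of a face is thus spanned by tents $t^i$ on consecutive permitted kinks, possibly omitting the first or last. These satisfy $\sum_it^i\le1$.

Write $\Pi_Fx=\sum\alpha_it^i$, and test against a tent for which $|\alpha_i|$ is maximal:
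$$
|\alpha_i|\big(2\|t^i\|_2^2-\|t^i\|_1\big)\le\|x\|_\infty\|t^i\|_1 .
$$
Lemma 2.2 gives $|\alpha_i|\le3\|x\|_\infty$.

**(ii)** If $M<8$, then $Q$ is bounded and $\operatorname{Lip}_\infty(P)\ge1$ suffices. Assume $M\ge8$ and let $k=\lfloor\frac14\log_2Q\rfloor$.

The relation $y_{m+1}=B_{a,b}y_m$ says that the calendar constraints are tight outside $(a,b)$ and the convexity constraints of $y_{m+1}$ are tight inside. The following conditions therefore define a face:

- $y_1$ has its only kink at index $2$, where it touches $y_0$;
- $y_2$ agrees with $y_1$ except possibly at index $2$;
- the next $2k$ slices arise by applying $B_{2,4}$ and $B_{1,3}$ alternately;
- each remaining slice arises by applying $B_{2,N}$.

This face is an edge, parameterized by $y_{2,2}$. Let $v$ be its direction, normalized by $v_{2,2}=1$.

In the first $2k+2$ slices, $v$ is supported on indices $2$ and $3$. After $i\ge1$ pairs of chords its values there are $4^{-i}$ and $2\cdot4^{-i}$. At least $M/4$ slices remain, because $2k\le M/2$. On each of them, $v$ decreases linearly from $4^{-k}\in[Q^{-1/2},4Q^{-1/2}]$ at index $2$ to zero at index $N$.

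Thus $\|v\|_\infty=1$, $\|v\|_2^2\lesssim1$ and $\|v\|_1\gtrsim\sqrt Q$. Consequently,
$$
\|\Pi_F\|_{\infty\to\infty}=\frac{\|v\|_\infty\|v\|_1}{\|v\|_2^2}\gtrsim\sqrt Q .
$$

**(iii)** By (ii), we may assume $M\lesssim\log N$. It then suffices to prove $\operatorname{Lip}_\infty(P)\gtrsim\sqrt N(\log N)^{-3.1}$ for large $N$.

*The face.* Let $l_*$ be a large absolute integer. Set $l_{k+1}=\lfloor N/4\rfloor$ and $l_i=\lfloor l_{i+1}^{1/3}\rfloor$, with $k$ chosen so that $l_*\le l_1<l_*^3$. Then $3^k\le\log N$. Define
$$
a_1=1,\qquad b_i=a_i+l_i,\qquad a_{i+1}=b_i+l_{i+1}\qquad(1\le i\le k),
$$
so that $a_{k+1}\le N$. Let $\mathcal S$ consist of the indices $a_i$, $b_i$ and $a_{i+1}-1$ for $i\le k$, together with $a_{k+1},\dots,N$.

Let $F$ be the face on which:

- the kinks of $y_1$ lie in $\mathcal S$;
- $y_2$ is obtained from $y_1$ by taking the chords over the disjoint intervals $[b_i-1,a_{i+1}]$;
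- later slices have no kinks.

By Appendix A, $y_1$ can have a kink at every point of $\mathcal S$ while lying strictly above $y_0$. Hence the directions $v$ of $F$ are freely parameterized by the values of $v_1$ on $\mathcal S$.

*The quadratic form.* Use the coordinates
$$
X_i=l_i^{1/2}v_{1,a_i},\qquad Y_i=l_{i+1}^{1/2}v_{1,b_i},\qquad Z_i=l_{i+1}^{1/2}v_{1,a_{i+1}-1}.
$$
At the left end of the $i$-th chord,
$$
l_{i+1}^{1/2}v_{2,b_i-1}=(1-1/l_i)\,Y_i+(l_{i+1}/l_i^3)^{1/2}X_i .
$$
Let $E_i$ be the sum of $v_{1,n}^2+v_{2,n}^2$ over $a_i\le n<a_{i+1}$. Write $q(s,s')=(s^2+ss'+s'^2)/3$ for the mean square of an affine function with end values $s,s'$. By convergence of Riemann sums, as $l_i\to\infty$ the coefficients of $E_i$ tend to those of the positive definite form
$$
\tfrac23X_i^2+q(Y_i,Z_i)+q(Y_i+X_i,\ X_{i+1}).
$$
The minimum of this form over $Y_i$ and $Z_i$ is
$$
\frac{17X_i^2+3X_iX_{i+1}+6X_{i+1}^2}{21}. \tag{11}
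$$

*A large column.* The column $v$ of $\Pi_F$ indexed by the quote $(1,1)$ minimizes
$$
\|v\|_2^2-2v_{1,1}=\sum_{i=1}^kE_i+\frac{2X_{k+1}^2}{l_{k+1}}+2\sum_{n>a_{k+1}}v_{1,n}^2-2l_1^{-1/2}X_1 .
$$
Eliminating all variables except $X$ gives $\mathbf AX=(l_1^{-1/2},0,\dots,0)^\top$, with $\mathbf A$ positive definite and tridiagonal. By (11), if $l_*$ is large, the diagonal entries of $\mathbf A$ are at most $2$ and the entries $\mathbf A_{i,i+1}$ are at least $1/15$. Cramer's rule and Hadamard's inequality yield
$$
|X_{k+1}|=l_1^{-1/2}\,\frac{\prod_{i=1}^k\mathbf A_{i,i+1}}{\det\mathbf A}\gtrsim30^{-k}\ge(\log N)^{-3.1}.
$$
The slice $v_2$ is affine on at least $l_{k+1}$ consecutive strikes, ending with the value $l_{k+1}^{-1/2}X_{k+1}$. Therefore
$$
\|v\|_1\gtrsim l_{k+1}^{1/2}|X_{k+1}|\gtrsim\sqrt N(\log N)^{-3.1}.\qquad∎
$$

*Proof of Proposition 4.2.* For a tent $t$, put $\kappa=\sum t_n/\sum t_n^2$. Then $\sum_{n=1}^N(2\kappa t_n-1)^2=N$. The term at the peak gives $2\kappa-1\le\sqrt N$, and Theorem 3.1(i) gives the upper bound.

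For the lower bound, put $s=\sqrt{N-2}$ and take a tent with feet $1$ and $N$. Let the $N-3$ strikes other than the feet and the peak cluster at a point where the tent equals $1/(1+s)$. Then $\sum t_n\to s$ and $\sum t_n^2\to2s/(1+s)$, so $2\kappa-1\to s$. Apply Theorem 3.1(ii). ∎
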